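\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\P}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\wm}{w_{\max}}
\newcommand{\step}[2]{\par\medskip\noindent\emph{Step #1: #2}\par\nobreak\smallskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Robustness of Discounted Mean-field Equilibria:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the robustness theorem of Ayd{\i}n and Saldi for discrete-time mean-field games with discounted cost. It asserts that equilibria computed by value iteration converge when the transition probabilities converge continuously to those of a Lipschitz, strongly convex nominal game with a unique equilibrium. We show that the statement in the October 2023 arXiv version is false for noncompact state spaces. Under its hypotheses, we prove that its conclusion holds if and only if the perturbed state-measures are tight and the perturbed value functions satisfy a tail condition. Both conditions are automatic on compact state spaces, where the theorem therefore holds as stated. The proof is short: it works directly with the fixed point equations and rests on one scalar inequality. We also recover the convergence of quantized equilibria on compact state spaces under the original contraction condition.
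\end{abstract}

\noindent\textbf{\textit{Keywords---}} Mean-field games, robustness, continuous convergence, quantization

\section{Introduction}

This paper concerns the way in which the stationary equilibrium of a discounted mean-field game (MFG) depends on the model. Such an equilibrium consists of a policy and a state-measure. The policy is a best response to the measure, and the measure is invariant under the policy. Robustness means that the equilibria of increasingly accurate models approach the equilibrium of the true, or nominal, model.

Mean-field games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. For discrete time and discounted cost, existence of equilibria on Polish spaces is treated in \cite{SBR}, and iterative algorithms for stationary equilibria are developed in \cite{AKS20,AKS23}.

The robustness of these equilibria is the subject of Ayd{\i}n and Saldi \cite{AS}, whose main result is their Theorem~2.\footnote{Numbering and comments refer to the arXiv version of October 2023. We have not compared it with the text of the journal version.} Their argument starts with a lemma on the joint laws of states and minimizers. It then compares the perturbed and nominal value iterations by induction on the number of steps, and finally interchanges the limit in the number of steps with the limit in the model. On noncompact spaces this interchange is not valid, and the theorem itself fails. Hence it cannot be proved exactly as printed. We prove it in precisely the cases in which it is true, by an argument that uses none of these three ingredients.

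For Markov decision processes, convergence of values under continuous convergence of the model was established by Langen \cite{Lan} and by Kara and Y\"uksel \cite{KY}. Our key lemma is a weighted result of this type, together with a converse. Its proof borrows the idea of half-relaxed limits from Barles, Perthame and Souganidis \cite{BP,BS}: take upper limits along all convergent sequences, and apply the comparison argument only to the limiting equation. The form of Fatou's lemma with varying measures that appears in it is known \cite{Ser,FKZ}, and our tail condition is a relative of the asymptotic uniform integrability in \cite{FKL}.

The passage from control problems to equilibria follows the classical pattern of compactness, closed graph and uniqueness. Neumann \cite{Neu} uses it for continuous-time games with finitely many states and actions, and it is also the plan of \cite[Section~6]{AS}.

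\subsection{Contributions}

\begin{itemize}
\item[1.] In Lemma~\ref{key}, we measure the asymptotic error of the perturbed $Q$-functions by a single number $D$. Under the tail condition, the optimality equation gives $D\le\alpha\beta\min\{D,2C\}$ with $\alpha\beta<1$, so $D=0$.
\item[2.] In Theorem~\ref{main}, we show that, under the hypotheses of \cite[Theorem~2]{AS}, tightness and the tail condition together are necessary and sufficient for its conclusion. Local compactness and convergence of the value iteration are not needed. Corollary~\ref{cor} verifies both conditions for compact state spaces, and under uniform growth and drift bounds in general.
\item[3.] In Section~\ref{quant}, we deduce the convergence of quantized equilibria on compact state spaces under the contraction condition of \cite[Theorem~4]{AS}.
\item[4.] In Section~\ref{counter}, we give two counterexamples to \cite[Theorem~2]{AS}. Each violates exactly one of our two conditions.
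\end{itemize}

No result of \cite{AS} is used in the proofs. Besides the Banach fixed point theorem and basic integration theory, the proof of Theorem~\ref{main} needs two facts about probability measures on a Polish space \cite[Theorems~5.1, 5.2 and 6.7]{Bil}. By Prokhorov's theorem, a family is tight if and only if it is relatively compact in the weak topology. By Skorokhod's theorem, a weakly convergent sequence and its limit are the laws of an almost surely convergent sequence of random variables and its limit.

\section{Mean-field Games}

Let $(X,d_X)$ be a Polish state space and let $A\subset\mathbb R^d$ be a compact convex action set. The set $\P(X)$ of probability measures on $X$ carries the weak topology. We write $W_1$ for the Wasserstein distance of order one, and recall that convergence in $W_1$ implies weak convergence. Fix a discount factor $\beta\in(0,1)$. A game is given by Borel maps
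\[
p:X\times A\times\P(X)\to\P(X),\qquad c:X\times A\times\P(X)\to[0,\infty).
\]
Given a state-measure $\mu$, an agent moves according to $p(\cdot|x,a,\mu)$ and minimizes the expectation of $\sum_{t\ge0}\beta^tc(x(t),a(t),\mu)$. A stationary policy $\pi$ and a measure $\mu$ form a \emph{mean-field equilibrium} if $\pi$ is optimal for this problem with $x(0)\sim\mu$, and $\mu$ is invariant for the resulting Markov chain.

We say that $g_n\to g$ \emph{continuously} if $g_n(z_n)\to g(z)$ whenever $z_n\to z$. Statements of this kind pass to subsequences, because the missing terms $z_n$ can be set equal to $z$. We use this without further comment.

\section{Fixed Points of the Value Iteration}

Let $w:X\times A\to[1,\infty)$ be a continuous weight. Then $\wm(x)=\max_aw(x,a)$ is also continuous. Put $\|v\|_{\wm}=\sup_x|v(x)|/\wm(x)$ and $Q_{\min}(x)=\inf_aQ(x,a)$, and define
\[
H(Q,\mu)(x,a)=c(x,a,\mu)+\beta\int_XQ_{\min}(y)\,p(dy|x,a,\mu).
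\]
One step of the value iteration in \cite{AKS20,AS} replaces $Q$ by $H(Q,\mu)$ and $\mu$ by $\int p(\cdot|x,f(x),\mu)\,\mu(dx)$, where $f(x)$ minimizes $H(Q,\mu)(x,\cdot)$. Only the fixed points of this map enter our proof.

\begin{definition}
A \emph{fixed point} of the game is a pair $(Q,\mu)$, with $Q$ Borel and $\|Q_{\min}\|_{\wm}<\infty$, for which there is a Borel \emph{selector} $f:X\to A$ such that
\[
Q=H(Q,\mu),\qquad Q(x,f(x))=Q_{\min}(x)\ \text{ for all }x,\qquad \mu=\int_Xp(\cdot|x,f(x),\mu)\,\mu(dx).
\]
\end{definition}

The second equation shows that $Q_{\min}$ is Borel. The policy returned by the algorithm is $\pi(\cdot|x)=\delta_{f(x)}$, and $\mu\otimes\pi$ denotes the law of $(\xi,f(\xi))$ for $\xi\sim\mu$.

For the nominal game we adopt \cite[Assumption~1]{AS}. The inequalities $\alpha\beta<1$ and $\beta K_2<1$ are implicit there in the definition of the class $\mathcal C$ below, and we correct an evident misprint in \eqref{a6}.

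\begin{assumption}\label{ass}
There are constants $M,\alpha,L_1,L_2,K_1,K_2,K_F\ge0$ and $\rho>0$, with $\alpha\beta<1$ and $\beta K_2<1$, for which the following hold. Here
\[
C_0=\frac M{1-\alpha\beta},\qquad L=\frac{L_2}{1-\beta K_2},\qquad
\mathcal C=\{Q:\ 0\le Q\le C_0w,\ Q_{\min}\text{ is $L$-Lipschitz}\}.
\]
\begin{itemize}
\item[a)] The maps $c$ and $p$ are continuous, and for all values of the arguments
\begin{align}
c(x,a,\mu)&\le Mw(x,a),\label{a1}\\
|c(x,a,\mu)-c(x,a,\tilde\mu)|&\le L_1w(x,a)W_1(\mu,\tilde\mu),\label{a2}\\
|c(x,a,\mu)-c(\tilde x,a,\mu)|&\le L_2d_X(x,\tilde x),\label{a3}\\
\textstyle\int\wm(y)\,p(dy|x,a,\mu)&\le\alpha w(x,a),\label{a4}\\
W_1\big(p(\cdot|x,a,\mu),p(\cdot|x,\tilde a,\tilde\mu)\big)&\le K_1\big(\|a-\tilde a\|+W_1(\mu,\tilde\mu)\big),\label{a5}\\
W_1\big(p(\cdot|x,a,\mu),p(\cdot|\tilde x,\tilde a,\mu)\big)&\le K_2\big(d_X(x,\tilde x)+\|a-\tilde a\|\big).\label{a6}
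\end{align}
\item[b)] The function $H(Q,\mu)(x,\cdot)$ is $\rho$-strongly convex whenever $Q\in\mathcal C$.
\item[c)] For $Q,\tilde Q\in\mathcal C$, the gradients in $a$ exist and satisfy
\[
\|\nabla H(Q,\mu)(x,a)-\nabla H(\tilde Q,\tilde\mu)(\tilde x,a)\|
\le K_F\big(d_X(x,\tilde x)+\|Q_{\min}-\tilde Q_{\min}\|_{\wm}+W_1(\mu,\tilde\mu)\big).
\]
\end{itemize}
\end{assumption}

Conditions \eqref{a2}, \eqref{a5} and (c) are used only in Section~\ref{quant}. The following fact is standard; compare \cite[Lemma~1]{AKS20}.

\begin{lemma}\label{nominal}
Under Assumption~\ref{ass}, for each $\mu$ the equation $Q=H(Q,\mu)$ has exactly one solution $Q_\mu$ whose minimum over $A$ has finite $\wm$-norm. It is continuous and lies in $\mathcal C$. Moreover, $Q_\mu(x,\cdot)$ has a unique minimizer $f_\mu(x)$, and $f_\mu$ is continuous.
\end{lemma}

\begin{proof}
Put $F_v(x,a)=c(x,a,\mu)+\beta\int v(y)\,p(dy|x,a,\mu)$. By \eqref{a4}, the map $v\mapsto(F_v)_{\min}$ is an $\alpha\beta$-contraction in the $\wm$-norm. Consider the closed set of $L$-Lipschitz functions $v$ with $0\le v\le C_0\wm$. For such $v$, part (a) shows that $F_v$ is continuous, that $0\le F_v\le(M+\alpha\beta C_0)w=C_0w$, and that $F_v$ is Lipschitz in $x$ with constant $L_2+\beta K_2L=L$. So this set is invariant and contains the unique fixed point $V$. Take $Q_\mu=F_V$. The minimizer is unique by (b). If $x_n\to x$, every cluster point of $f_\mu(x_n)$ minimizes $Q_\mu(x,\cdot)$, so $f_\mu(x_n)\to f_\mu(x)$.
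\end{proof}

\section{Robustness of MFGs}\label{robust}

Let MFG$_n$ be the game with transition probability $p_n$ and cost $c_n$. We make the following assumption on these perturbations.

\begin{assumption}\label{pert}
Whenever $(x_n,a_n,m_n)\to(x,a,m)$ in $X\times A\times\P(X)$, we have
\begin{gather*}
c_n(x_n,a_n,m_n)\to c(x,a,m),\qquad p_n(\cdot|x_n,a_n,m_n)\to p(\cdot|x,a,m)\ \text{weakly},\\
\int\wm(y)\,p_n(dy|x_n,a_n,m_n)\to\int\wm(y)\,p(dy|x,a,m).
\end{gather*}
\end{assumption}

Throughout this section, $(Q_n,\mu_n)$ is any fixed point of MFG$_n$, with selector $f_n$, policy $\pi_n=\delta_{f_n}$ and value function $V_n=Q_{n,\min}$. For a constant $C$, define the truncation
\[
V_n^C=\max\big\{-C\wm,\ \min\{V_n,C\wm\}\big\}.
\]
The two conditions that govern robustness are the following.
\begin{itemize}
\item[(T)] The sequence $(\mu_n)$ is tight.
\item[(V)] There is $C\ge C_0$ such that, for every convergent sequence $(x_n,a_n)$,
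\[
\int(V_n-V_n^C)(y)\,p_n(dy|x_n,a_n,\mu_n)\to0.
\]
\end{itemize}
The case to keep in mind is $\limsup_n\|V_n\|_{\wm}<\infty$. Then $V_n^C=V_n$ for large $C$ and $n$, and the tail condition (V) holds trivially. The truncation serves only to make the condition necessary as well as sufficient.

\begin{lemma}\label{key}
Let Assumptions~\ref{ass} and \ref{pert} hold, and suppose that $\mu_n\to\mu$ weakly. Then $Q_n\to Q_\mu$ continuously if and only if \textup{(V)} holds. In that case, $Q_n(x_n,\cdot)\to Q_\mu(x,\cdot)$ uniformly on $A$ whenever $x_n\to x$.
\end{lemma}

\begin{proof}
Write $Q=Q_\mu$ and $V=Q_{\min}$, and set
\[
D=\sup\ \limsup_{n\to\infty}\frac{|Q_n(x_n,a_n)-Q(x,a)|}{w(x,a)}\in[0,\infty],
\]
where the supremum is over all $(x,a)$ and all sequences $(x_n,a_n)\to(x,a)$. Continuous convergence means that $D=0$. For $y_n\to y$ we have
\begin{equation}\label{e1}
\limsup_n|V_n(y_n)-V(y)|\le\limsup_n\,\sup_a|Q_n(y_n,a)-Q(y,a)|\le D\,\wm(y).
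\end{equation}
For the second inequality, choose actions that attain the upper limit along a subsequence, make them converge by compactness of $A$, and use the continuity of $Q$.

Fix $C\ge C_0$ and $(x_n,a_n)\to(x,a)$. By Skorokhod's theorem, there are $Y_n\sim p_n(\cdot|x_n,a_n,\mu_n)$ and $Y\sim p(\cdot|x,a,\mu)$ with $Y_n\to Y$ almost surely. Let $Z_n=V_n^C(Y_n)-V(Y)$. Since $|V|\le C\wm$, we have $|V_n^C-V|\le\min\{|V_n-V|,2C\wm\}$. Hence \eqref{e1} and the continuity of $V$ and $\wm$ give
\[
\limsup_n|Z_n|\le\min\{D,2C\}\,\wm(Y)\quad\text{almost surely}.
\]
Also $\E\wm(Y_n)\to\E\wm(Y)\le\alpha w(x,a)$, so all expectations below are finite for large $n$. Fatou's lemma, applied to $C\wm(Y_n)+C\wm(Y)-|Z_n|\ge0$, yields
\begin{equation}\label{e2}
\limsup_n\E|Z_n|\le\alpha\min\{D,2C\}\,w(x,a).
\end{equation}
Subtracting the two optimality equations, we obtain
\begin{equation}\label{e3}
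Q_n(x_n,a_n)-Q(x,a)=\beta\,\E Z_n+\beta\,\E\big[(V_n-V_n^C)(Y_n)\big]+o(1).
\end{equation}
If (V) holds with the constant $C$, then \eqref{e2} and \eqref{e3} give
\[
D\le\alpha\beta\min\{D,2C\}.
\]
Thus $D$ is finite, and $D=0$ because $\alpha\beta<1$. Conversely, if $D=0$, then \eqref{e2} and \eqref{e3} give (V). The last assertion is \eqref{e1} with $D=0$.
\end{proof}

\subsection{The Robustness Theorem}

\begin{theorem}\label{main}
Suppose that
\begin{itemize}
\item[i)] the nominal game satisfies Assumption~\ref{ass} and has at most one fixed point;
\item[ii)] the games MFG$_n$ satisfy Assumption~\ref{pert};
\item[iii)] $(Q_n,\mu_n)$ is a fixed point of MFG$_n$, with policy $\pi_n=\delta_{f_n}$.
\end{itemize}
If \textup{(T)} and \textup{(V)} hold, then the nominal game has a fixed point $(Q_*,\mu_*)$, with policy $\pi_*=\delta_{f_*}$, and for all $x_n\to x$,
\begin{align}
&\sup_a|Q_n(x_n,a)-Q_*(x,a)|\to0, &&\mu_n\to\mu_*\ \text{weakly},\label{c1}\\
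&f_n(x_n)\to f_*(x), &&\mu_n\otimes\pi_n\to\mu_*\otimes\pi_*\ \text{weakly}.\label{c2}
\end{align}
Conversely, if \eqref{c1} holds for a nominal fixed point $(Q_*,\mu_*)$, then \textup{(T)} and \textup{(V)} hold.
\end{theorem}

\begin{proof}
Assume (T) and (V). In the first two steps we work along any subsequence for which $\mu_n$ has a weak limit $\mu$.

\step{1}{Convergence of the $Q$-functions and the policies}
Let $x_n\to x$. By Lemma~\ref{key}, $Q_n(x_n,\cdot)\to Q_\mu(x,\cdot)$ uniformly. The limit is continuous, so every cluster point of the minimizers $f_n(x_n)$ minimizes it. Since $A$ is compact and this minimizer is unique, $f_n(x_n)\to f_\mu(x)$.

\step{2}{Invariance of the limit measure}
Take $\xi_n\sim\mu_n$ and $\xi\sim\mu$ with $\xi_n\to\xi$ almost surely. By Step~1, $(\xi_n,f_n(\xi_n))\to(\xi,f_\mu(\xi))$ almost surely, so $\mu_n\otimes\pi_n\to\mu\otimes\delta_{f_\mu}$ weakly. For bounded continuous $g$, the invariance of $\mu_n$, Assumption~\ref{pert} and bounded convergence give
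\[
\int g\,d\mu=\lim_n\int g\,d\mu_n=\lim_n\E\int g(y)\,p_n(dy|\xi_n,f_n(\xi_n),\mu_n)=\E\int g(y)\,p(dy|\xi,f_\mu(\xi),\mu).
\]
Hence $(Q_\mu,\mu)$ is a fixed point of the nominal game.

\step{3}{The whole sequence, and the converse}
By (T), every subsequence of $(\mu_n)$ has a weakly convergent further subsequence. By Step~2 and uniqueness, all the limits equal one measure $\mu_*$. Thus $\mu_n\to\mu_*$, and Steps~1 and 2 apply to the whole sequence. This proves \eqref{c1} and \eqref{c2}.

Conversely, assume \eqref{c1}. Then (T) follows from Prokhorov's theorem. By Lemma~\ref{nominal}, $Q_*=Q_{\mu_*}$ is continuous, so $Q_n\to Q_{\mu_*}$ continuously, and Lemma~\ref{key} gives (V).
\end{proof}

\begin{remark}\label{compare}
Theorem~2 of \cite{AS} assumes (i)--(iii) with $c_n=c$. It further assumes that $X$ is locally compact, that $p_n\to p$ continuously with respect to $W_1$, and that the value iterations of all the games converge, in the $w$-weighted supremum norm and in $W_1$. The fixed points are the limits of these iterations from a common initial datum. Its conclusion is \eqref{c1} together with the second part of \eqref{c2}. Theorem~\ref{main} therefore covers every instance in which that conclusion is true.
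\end{remark}

\begin{remark}
As in the proof in \cite{AS}, the convergence $m_n\to m$ in Assumption~\ref{pert} is weak convergence. One may instead require the assumption only when $W_1(m_n,m)\to0$. The same proof then applies, with (T) read as relative compactness in $W_1$ and with $\mu_n\to\mu_*$ read in $W_1$. The two readings coincide when $d_X$ is bounded.
\end{remark}

The conditions (T) and (V) can be checked from the data of the games.

\begin{corollary}\label{cor}
Assume \textup{(i)--(iii)} of Theorem~\ref{main}.
\begin{itemize}
\item[a)] Condition \textup{(V)} holds if $w$ is bounded and the $c_n$ are uniformly bounded. It also holds if $c_n\le M'w$ and $\int\wm\,dp_n\le\alpha'w$ for all $n$, where $\alpha'\beta<1$.
\item[b)] Condition \textup{(T)} holds if $\int\phi(y)\,p_n(dy|x,a,m)\le\lambda\phi(x)+b$ for all $n,x,a,m$, where $\phi:X\to[0,\infty)$ has compact sublevel sets, $0\le\lambda<1$ and $b\ge0$.
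\item[c)] If $X$ is compact, then \eqref{c1} and \eqref{c2} hold with no further assumption.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The optimality equation gives $\|V_n\|_\infty\le\|c_n\|_\infty+\beta\|V_n\|_\infty$ in the first case, and $\|V_n\|_{\wm}\le M'+\alpha'\beta\|V_n\|_{\wm}$ in the second. These norms are finite, so they are bounded in $n$.

(b) For $R>0$ and $k\ge1$, invariance and Jensen's inequality give
\[
\int\min\{\phi,R\}\,d\mu_n\le\int\min\Big\{\lambda^k\phi+\frac b{1-\lambda},R\Big\}\,d\mu_n.
\]
Letting $k\to\infty$ and then $R\to\infty$, we get $\int\phi\,d\mu_n\le b/(1-\lambda)$. Markov's inequality gives (T).

(c) Here (T) is trivial and $w$ is bounded. The $c_n$ converge continuously on the compact space $X\times A\times\P(X)$, so they are uniformly bounded for large $n$. Apply (a).
\end{proof}

\section{An Application: Quantization of Compact State Spaces}\label{quant}

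In this section $X$ is compact and Assumption~\ref{ass} holds. Put $r=K_F/\rho$ and
\[
\theta=(1+r)(K_1+K_2)+\frac{rK_1(L_1+\beta LK_1)}{1-\alpha\beta}.
\]
The condition $k_1<k_2$ of \cite{AS} is a rearrangement of $\theta<1$. It gives the uniqueness required in Theorem~\ref{main}. The estimates behind this fact come from \cite{AKS20,AKS23} and \cite[Lemma~3]{AS}, and we include them for completeness.

\begin{lemma}\label{unique}
If $\theta<1$, then the nominal game has at most one fixed point.
\end{lemma}

\begin{proof}
Let $(Q,\mu)$ and $(\tilde Q,\tilde\mu)$ be fixed points with selectors $f$ and $\tilde f$. By Lemma~\ref{nominal}, $Q,\tilde Q\in\mathcal C$. Put $s=W_1(\mu,\tilde\mu)<\infty$ and $q=\|Q_{\min}-\tilde Q_{\min}\|_{\wm}$. By \eqref{a2}, \eqref{a4} and \eqref{a5},
\[
q\le(L_1+\beta LK_1)s+\alpha\beta q.
\]
For $a=f(x)$ and $\tilde a=\tilde f(\tilde x)$, strong convexity and first-order optimality give
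\[
\rho\|a-\tilde a\|^2\le\langle\nabla Q(x,a)-\nabla Q(x,\tilde a),a-\tilde a\rangle
\le\langle\nabla\tilde Q(\tilde x,\tilde a)-\nabla Q(x,\tilde a),a-\tilde a\rangle.
\]
So Assumption~\ref{ass}(c) yields $\|f(x)-\tilde f(\tilde x)\|\le r(d_X(x,\tilde x)+q+s)$. The same bound for two equal fixed points shows that $\tilde f$ is $r$-Lipschitz.

Let $g$ be $1$-Lipschitz. Put $h(x)=\int g(y)\,p(dy|x,f(x),\mu)$, and define $\tilde h$ in the same way from $\tilde f$ and $\tilde\mu$. By \eqref{a5}, $|h-\tilde h|\le K_1(rq+rs+s)$. By \eqref{a6}, $\tilde h$ is $K_2(1+r)$-Lipschitz. Invariance now gives
\[
\int g\,d(\mu-\tilde\mu)=\int(h-\tilde h)\,d\mu+\int\tilde h\,d(\mu-\tilde\mu)\le rK_1q+(1+r)(K_1+K_2)s\le\theta s.
\]
By Kantorovich--Rubinstein duality, the supremum of the left side over $g$ is $s$. Hence $s=0$, and then $Q=\tilde Q$ by Lemma~\ref{nominal}.
\end{proof}

We next recall the construction in \cite[Section~5]{AS}. Let $X_n\subset X$ be a finite $1/n$-net, and let $T_n:X\to X_n$ be a Borel nearest point map. Choose a probability measure on each cell of $T_n$, and let $\nu_n(\cdot|x)$ be the one on the cell containing $x$. The \emph{extended game} has the data
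\[
c_n(x,a,m)=\int c(z,a,m)\,\nu_n(dz|x),\qquad
p_n(B|x,a,m)=\int p(T_n^{-1}B|z,a,m)\,\nu_n(dz|x).
\]
The \emph{quantized game} is its restriction to the states in $X_n$ and the measures carried by $X_n$. These data depend on $x$ only through $T_n(x)$, and $p_n$ is carried by $X_n$. So a fixed point of the quantized game becomes a fixed point of the extended game once its $Q$-function and selector are composed with $T_n$.

\begin{theorem}\label{quantthm}
Let $X$ be compact, let Assumption~\ref{ass} hold, and let $\theta<1$. For all large $n$, let $(Q_n,\mu_n)$ be the extension of any fixed point of the $n$th quantized game. Then the nominal game has a unique fixed point, and \eqref{c1} and \eqref{c2} hold.
\end{theorem}

\begin{proof}
By Lemma~\ref{unique} and Corollary~\ref{cor}(c), it is enough to check Assumption~\ref{pert}. Let $(x_n,a_n,m_n)\to(x,a,m)$ and let $g$ be continuous on $X$. The function $G(x,a,m)=\int g(y)\,p(dy|x,a,m)$ is continuous, and the cells have diameter at most $2/n$. Therefore
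\begin{multline*}
\Big|\int g(y)\,p_n(dy|x_n,a_n,m_n)-G(x,a,m)\Big|\\
\le\|g\circ T_n-g\|_\infty+\sup_{d_X(z,x_n)\le2/n}|G(z,a_n,m_n)-G(x,a,m)|\to0.
\end{multline*}
This includes the case $g=\wm$. The same supremum with $c$ in place of $G$ bounds the error in the cost.
\end{proof}

Under the normalization $d_X\le1$ made there, Assumption~2 of \cite{AS} implies our Assumption~\ref{ass} with $w\equiv1$ and $\alpha=1$. Thus Theorem~\ref{quantthm} contains the convergence statement of \cite[Theorem~4]{AS}, and it needs no bounds in total variation. The existence and computation of the quantized fixed points are a separate matter, treated in \cite[Lemma~6]{AS}.

\section{Failure of Robustness on Noncompact State Spaces}\label{counter}

The two examples below satisfy every hypothesis of \cite[Theorem~2]{AS}, as listed in Remark~\ref{compare}. In both of them,
\[
X=\{0,1,2,\dots\},\qquad A=[0,1],\qquad p(\cdot|x,a,\mu)=\delta_0,\qquad c_n=c,\qquad n\ge2.
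\]
The space $X$ is discrete, so it is locally compact and its convergent sequences are eventually constant. The kernels do not depend on $(a,\mu)$, and the cost is $a^2$ plus a function of $x$. Hence $H(Q,\mu)(x,\cdot)$ is $a^2$ plus a constant, and parts (b) and (c) of Assumption~\ref{ass} hold with $\rho=2$ and any $K_F$. Part (a) will hold with $M=\alpha=L_2=1$ and arbitrarily small $L_1,K_1,K_2$. Since $c(0,0,\mu)=0$ in both examples, the $k$th nominal iterate from $(Q_0,\mu_0)$ is $(c+\beta^kQ_{0,\min}(0),\delta_0)$. It converges to the unique nominal fixed point $(c,\delta_0)$.

\begin{example}[Escape of mass]\label{mass}
Let $d_X(x,y)=1_{\{x\ne y\}}$, $w\equiv1$ and $c(x,a,\mu)=a^2$. Put
\[
p_n(\cdot|n)=\delta_n,\qquad p_n(\cdot|x)=\Big(1-\frac1n\Big)\delta_0+\frac1n\delta_n\quad(x\ne n).
\]
For $n>x$ we have $W_1(p_n(\cdot|x),\delta_0)=1/n$, so the kernels converge as required. From any initial datum, the $k$th iterate for MFG$_n$ has its $Q$-function within $\beta^k\|Q_{0,\min}\|_\infty$ of $c$. Its measure gives mass at most $(1-1/n)^k$ to $X\setminus\{n\}$. The iteration therefore converges to the fixed point $(c,\delta_n)$. But $\delta_n$ does not converge to $\delta_0$. Here (V) holds and (T) fails.
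\end{example}

\begin{example}[Escape of cost]\label{cost}
Let $d_X(x,y)=|x-y|$, $w(x,a)=1+x$ and $c(x,a,\mu)=x+a^2$. Put
\[
p_n(\cdot|1)=(1-n^{-2})\delta_0+n^{-2}\delta_n,\qquad p_n(\cdot|n)=\delta_{n^3},\qquad p_n(\cdot|x)=\delta_0\quad(x\ne1,n).
\]
For $n>x$ the mean of $p_n(\cdot|x)$ is at most $1/n$. This gives both the convergence in $W_1$ and the convergence of the integrals of $\wm$. Every path is absorbed at $0$ within three steps. So for $k\ge3$ the $k$th iterate for MFG$_n$ is $(Q_n+\beta^kQ_{0,\min}(0),\delta_0)$, where
\[
Q_n(x,a)=x+a^2+\E\big[\beta x(1)+\beta^2x(2)\,\big|\,x(0)=x\big].
\]
The iteration converges to the fixed point $(Q_n,\delta_0)$, even uniformly in $n$. However,
\[
Q_n(1,a)=1+a^2+\frac\beta n+\beta^2n\to\infty.
\]
Here (T) holds and (V) fails.
\end{example}

\begin{remark}
The examples locate two gaps in the proof of \cite[Theorem~2]{AS}. Its Step~3 needs the value iterations to converge uniformly in $n$, which fails in Example~\ref{mass}. Its Step~1 infers a uniform bound in the $\wm$-norm from continuous convergence. This fails in Example~\ref{cost} for the second iterates from $Q_0=0$.
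\end{remark}

\begin{remark}
In \cite[Section~6]{AS}, tightness is deduced from the bound $\int\wm\,dp_n\le\alpha w$ with $\alpha\beta<1$ and a moment function $\wm$. This is also insufficient. In the kernels $p$ and $p_n$ of Example~\ref{mass}, replace $\delta_0$ by the measure $\eta(\{x\})=2^{-x-1}$, and take $w(x,a)=1+\sqrt x$ and $\beta=1/4$. Then Assumption~\ref{pert} holds, the bound holds with $\alpha=3$, and the nominal game has a unique equilibrium, with state-measure $\eta$. Yet $\mu_n=\delta_n$. Corollary~\ref{cor}(b) gives a drift condition that does suffice.
\end{remark}

\section{Conclusion}

Under the hypotheses of the robustness theorem of Ayd{\i}n and Saldi, the perturbed fixed points converge exactly when (T) and (V) hold. The proof applies the contraction estimate once, to the asymptotic error, and then passes to the limit in the invariance equation. On compact state spaces it gives the original robustness theorem and the convergence of quantized equilibria with no added hypothesis. On noncompact spaces neither of the two conditions can be dropped.

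\end{document}
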